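# The Optimal Regret of Choice Bandits and the Value of Larger Choice Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the choice bandit problem of Agarwal, Johnson and Agarwal, a learner repeatedly offers up to $k$ of $n$ arms and sees which one is chosen. For models with a generalized Condorcet winner and gaps between $\Delta$ and $\Delta_{\max}$, they proved the regret bound $O\big(n^2\log n/\Delta^2+n\Delta_{\max}\log(T/\Delta)/\Delta^2\big)$. We give an algorithm that knows neither the gaps nor the horizon and, for $T\ge n$, has regret

$$O\left(\min\left\{n\Big(\frac Tn\Big)^{\frac{1+\theta}{2+\theta}},\ \ \frac n\Delta\log\Big(1+\frac{T\Delta^2}{n}\Big)+\frac{n}{\Delta^{1+\theta}}\right\}\right),$$

where $\theta=1/(2^{k-1}-1)$ for $k<n$ and $\theta=0$ for $k=n$. We prove a lower bound that matches this up to a universal constant, jointly in $n,k,\Delta,T$, whenever $k\le0.9n$ or $k=n$. For the remaining $k$ it matches up to a further factor of at most $n/(n-k)$. In particular, larger choice sets change the rate of learning. For $k<n$, the worst-case regret grows as $T^{2/3}$ with pairs, as $T^{4/7}$ with triples, and as $T^{1/(2-2^{1-k})}$ in general.

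## 1 Introduction

In dueling bandits [2], a learner looks for the best of $n$ arms by comparing them two at a time. Agarwal, Johnson and Agarwal [1] introduced *choice bandits*, where the learner may offer up to $k$ arms and observes a single choice. They assume only that one arm, the generalized Condorcet winner (GCW), is the most likely choice in every set containing it. Their main result [1, Theorem 2] bounds the regret of the Winner Beats All (WBA) algorithm by

$$O\left(\frac{n^2\log n}{(\Delta^{\rm GCC}_{\min})^2}+n\log(TC)\,\frac{\Delta^{\rm GCC}_{\max}}{(\Delta^{\rm GCC}_{\min})^2}\right),\tag{1.1}$$

provided its input $C$ is at least $(\Delta^{\rm GCC}_{\min})^{-4}$. Their lower bound is $\Omega(n\log T/\Delta^{\rm GCC}_{\min})$ as $T\to\infty$. These results leave open the optimal regret at finite horizons. They also leave open whether larger sets help, as the experiments in [1] suggest they can.

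We answer both questions. Our algorithm, *Search and Audit* (SA), removes from (1.1) the input $C$, the ratio of the largest gap to the smallest, and a factor $n\log n$ in the additive term. It also lowers the exponent of the gap in that term from $2$ to $1+1/(2^{k-1}-1)$. We show that this exponent is the best possible for every $k<n$, and that SA attains the minimax rate as well.

The main difficulty comes from the definition of regret. If a set of size $s$ misses the GCW, its regret is determined by a set of size $s+1$. Playing the set therefore reveals nothing about its cost. SA controls the cost of pairs by occasionally playing triples, controls the cost of triples by playing quadruples still more rarely, and so on. Only sets of size $k$ go unchecked.

**Related Work.** (1) For *dueling bandits*, regret $O(\sum_i\log T/\Delta_i)$ is known asymptotically [3] and at every horizon [4]. The latter result was recently extended to multisets under the pairwise-subset choice model [5]. These papers charge each arm its pairwise gap, which does not control the regret of [1].

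(2) Work on *weak and strong regret* [6, 7] bounds the number of bad duels linearly in $n$ and quadratically in an inverse gap. Our lower bound shows that every algorithm confined to pairs pays $\Omega(n^{1/3}T^{2/3})$ in the present problem when $n\ge3$, so no such algorithm can give our rates for $k\ge3$.

(3) For *multiway feedback*, there are results on regret under the multinomial logit model [8], on identifying a GCW [9], and on adversarial problems with other objectives [10]. We recall, but have not confirmed, that a longer version of [1] in Arpit Agarwal's dissertation sharpens the logarithmic term of (1.1) to per-arm gaps while keeping the additive term. We do not claim the coefficient of $\log T$ by itself as new.

(4) We use several *existing techniques*: the Tsallis regularizer and its self-bounding analysis [11, 12, 13], self-play among compared arms [14, 15, 4], verification of a candidate [16], and the anchor arm of [1].

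(5) The *exponent* $1/(2-2^{1-k})$ is familiar from bandits with $k$ batches [17, 18], where it arises from the same squaring recursion. Exponents such as $4/7$ also occur in partial monitoring [19]. Our learner is fully adaptive, and the recursion runs over set sizes.

**Organization.** Section 2 defines the problem and Section 3 states the lower bound. Sections 4 and 5 give the algorithm and its guarantee. Section 6 concludes. The supplementary material contains all remaining proofs.

## 2 Problem Setup and Preliminaries

A choice model assigns a distribution $P_{\cdot|S}$ on $S$ to each nonempty $S\subseteq[n]$. Fix $2\le k\le n$. In each trial the learner plays a nonempty set $S$ with $|S|\le k$ and observes a fresh draw from $P_{\cdot|S}$. The next two definitions are from [1].

**Definition 1** (GCC). *A model satisfies the generalized Condorcet condition, with GCW $i^*$, if $P_{i^*|S}>P_{i|S}$ whenever $i^*,i\in S$ and $i\ne i^*$.*

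**Definition 2** (Regret). *With $S^+=S\cup\{i^*\}$, the regret of $S$ is*

$$r(S)=\sum_{i\in S}\big(P_{i^*|S^+}-P_{i|S^+}\big)=|S^+|\,P_{i^*|S^+}-1 .$$

*The total regret of the first $T$ trials is denoted $R(T)$.*

Thus $r(S)=r(S^+)$ and $0\le r(S)\le|S|$.

**Gaps.** The quantities $\Delta^{\rm GCC}_{\min}$ and $\Delta^{\rm GCC}_{\max}$ are the minimum and maximum of

$$\frac{P_{i^*|S}-P_{i|S}}{P_{i^*|S}+P_{i|S}}$$

over $|S|\le k$ with $i^*\in S$ and $i\in S\setminus\{i^*\}$. Our upper bound needs only the pairwise gaps $\Delta_i=r(\{i\})$, which satisfy $\Delta_i\ge\Delta^{\rm GCC}_{\min}$ for $i\ne i^*$.

**Independent-utility models.** In such a model each arm draws an independent utility, and the offered arm with the highest utility is chosen. One example is the multinomial logit (MNL), where $P_{i|S}$ is proportional to a fixed weight of arm $i$.

**Notation.** The symbols $\lesssim$ and $\gtrsim$ hide universal constants. We put $\theta=1/(2^{k-1}-1)$ if $k<n$ and $\theta=0$ if $k=n$, and define

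$$\Psi=\min\left\{n\Big(\frac Tn\Big)^{\frac{1+\theta}{2+\theta}},\ \ \frac n\Delta\log\Big(1+\frac{T\Delta^2}{n}\Big)+\frac n{\Delta^{1+\theta}}\right\}.$$

## 3 A Finite-Time Lower Bound

**Theorem 1.** *Let $2\le k\le n\le T$ and $0<\Delta\le1/4$. For every algorithm, even one that knows $\Delta$ and $T$, there is an independent-utility GCC model with $\Delta^{\rm GCC}_{\min}\ge\Delta$ on which*

$$\mathbf E[R(T)]\gtrsim\kappa\,\Psi .$$

*Here $\kappa=1$ if $\Delta^\theta>1/64$, which includes the case $k=n$, and $\kappa=1-k/n$ otherwise.*

**Discussion.** The new term is $n/\Delta^{1+\theta}$. For intuition, suppose the GCW is chosen from sets of size $s$ with probability $(1+\rho_s)/s$, and all other arms are alike. Locating the GCW with sets of size $s$ takes about $n/\rho_s^2$ trials, each costing about $\rho_{s+1}$. A hard model makes $n\rho_{s+1}/\rho_s^2$ the same for every $s\le k$, with $\rho_2=\Delta$ and $\rho_{k+1}$ as large as possible. The common value is then about $n/\Delta^{1+\theta}$. The proof is in Appendix A.

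## 4 Algorithm

SA proceeds in *steps* numbered $t=n+1,n+2,\dots$, each consisting of several trials. For $2\le s\le k$, define

$$\lambda_t=(t/n)^{\theta/2},\qquad w_{t,s}=\lambda_t^{\,2^{s-2}-1},\qquad q_{t,s}=2^{1-s}\,w_{t,s}^{-2}.$$

Size $s$ is drawn with probability $q_{t,s}$, and its feedback is amplified by $w_{t,s}$. The remaining probability goes to $s=1$, for which we set $w_{t,1}=0$. On the probability simplex let $\psi(p)=2(\sum_i\sqrt{p_i}-1)$.

Steps are grouped into *rounds*, each with two *phases*. The search phase proposes an anchor arm by self-play. The audit phase keeps this anchor until it has been chosen too seldom.

> **Algorithm 1: Search and Audit (SA)**
>
> Set $N=n$ and repeat the following round.
>
> 1. *Search.* Reset $L=0\in\mathbb R^n$. Run steps $N+1,\dots,2N$.
> 2. Draw $u$ uniformly from $\{N+1,\dots,2N\}$ and set the anchor $a=A_u$.
> 3. *Audit.* Reset $L=0$. Run steps $t=2N+1,2N+2,\dots$ until $G_t:=\sum_{v=2N+1}^t\sqrt v\,D_v\ge t\sqrt n$.
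> 4. If this happens, *dismiss* $a$ and set $N=t$.
>
> **Step $t$**
>
> 1. Let $p_t$ minimize $\langle p,L\rangle-t\psi(p)$ over the simplex.
> 2. In a search, draw $A_t\sim p_t$. In an audit, set $A_t=a$. Independently draw the size $s$ and arms $J_1,\dots,J_{k-1}$ i.i.d. from $p_t$.
> 3. Call the step *proper* if $s\ge2$ and $A_t,J_1,\dots,J_{s-1}$ are distinct. If it is proper, play these $s$ arms, observe the choice $y$, and set
> $$X_t=(s-1)w_{t,s}\big(s\mathbb 1[y=J_1]-1\big),\qquad D_t=w_{t,s}\big(1-s\mathbb 1[y=A_t]\big).$$
> Otherwise play $\{A_t\}$ and set $X_t=D_t=0$.
> 4. Set $\ell_t=(s-1)^2w_{t,s}-X_t$ and add $\sqrt t\,\ell_t/p_{t,J_1}$ to $L_{J_1}$.
> 5. Play $\{A_t\}$ for $\lfloor\lambda_t\rfloor$ further trials.

Here $X_t$ is the gain of the challenger $J_1$, and $D_t$ measures how far $A_t$ falls short of an equal share. The minimizer has the form $p_{t,i}=t^2/(L_i-\xi)^2>0$, so computing it amounts to finding one scalar $\xi$.

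## 5 Regret Analysis

**Theorem 2.** *For every GCC model, every $0<\Delta\le\min_{i\ne i^*}\Delta_i$ and every $T\ge1$, SA satisfies*

$$\mathbf E[R(T)]\lesssim\sum_{i\ne i^*}\frac{\log(1+T\Delta^2/n)}{\Delta_i}+\frac n{\Delta^{1+\theta}}.\tag{5.1}$$

*For $T\ge n$ it also satisfies*

$$\mathbf E[R(T)]\lesssim n\,(T/n)^{\frac{1+\theta}{2+\theta}}.\tag{5.2}$$

*In particular, $\mathbf E[R(T)]\lesssim\Psi$ whenever $T\ge n$ and $\Delta^{\rm GCC}_{\min}\ge\Delta$.*

**Remark 1** (A weaker assumption). The proof uses only that the pairwise gaps are positive and that $P_{i^*|S}\ge1/|S|$ for all $S\ni i^*$. The second condition just says that regret is nonnegative.

**Discussion.** Up to a universal constant, (5.1) with $\Delta=\min_{i\ne i^*}\Delta_i$ is never larger than (1.1). It is also never larger than the MNL bound in [1, Theorem 2], whose gaps are our $\Delta_i$. Theorems 1 and 2 give the following tight orders, assuming $k\le0.9n$ in all rows but the last.

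| Set size | Additive term | Minimax regret |
|---|---|---|
| $2$ | $n/\Delta^2$ | $n^{1/3}T^{2/3}$ |
| $3$ | $n/\Delta^{4/3}$ | $n^{3/7}T^{4/7}$ |
| $4$ | $n/\Delta^{8/7}$ | $n^{7/15}T^{8/15}$ |
| $k$ | $n/\Delta^{1+1/(2^{k-1}-1)}$ | $\sqrt{nT}\,(T/n)^{1/(2^{k+1}-2)}$ |
| $n$ | $n/\Delta$ | $\sqrt{nT}$ |

For $k\le0.9n$ and $T\ge4n$, regret $O(\sqrt{nT})$ is therefore attainable exactly when $k\ge\log_2\log_2(T/n)-O(1)$.

**Proof Ideas.** Call a step *settled* if it belongs to an audit with anchor $i^*$, and *unsettled* otherwise. The lemma below shows that an unsettled step can be expensive only if $i^*$ would gain a lot as the challenger. Since $p_t$ is a no-regret learner, the actual challengers then gain nearly as much over time. But their expected gain is zero in a search, and the dismissal rule caps it in an audit.

Let $\mathbf E_t$ and $\Pr_t$ condition on everything that happens before step $t$. Define

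$$g_t=\mathbf E_t[X_t\mid J_1=i^*],\qquad d_t=\mathbf E_t[X_t].$$

Let $\bar r_t$ be the $\mathbf E_t$-expectation of the total regret of the trials in step $t$.

**Lemma 1** (One step).

*(a) In every step, $d_t=\mathbf E_t[D_t]$, $D_t\le(t/n)^{1/4}$, $\ell_t\ge0$ and $\mathbf E_t[\ell_t^2\mid J_1]\le208$. In a search, $d_t=0$.*

*(b) In an unsettled step, $g_t\ge\frac\Delta2\Pr_t(A_t\ne i^*)$ and $\bar r_t\le\lambda_t\big(6g_t+\sqrt{n/t}\big)$.*

*(c) In a settled step, $g_t=0$ and $-d_t\ge\bar r_t\ge\frac12\sum_{i\ne i^*}p_{t,i}\Delta_i$. Moreover, $\mathbf E_t[e^{zD_t}]\le1$ for $0\le z\le\min\{\Delta/12,(n/t)^{1/4}\}$.*

*Proof.* We drop the index $t$ where possible.

(a) In a proper step,

$$\sum_{j=1}^{s-1}\big(s\mathbb 1[y=J_j]-1\big)=1-s\mathbb 1[y=A].$$

The arms $J_1,\dots,J_{s-1}$ are exchangeable, so $d=\mathbf E_t[D]$. In a search, $A$ is exchangeable with them too. Given $s$ and properness, $y=A$ then has probability $1/s$, so $d=0$.

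Next, $D\le w_k$ and $w_k^2=\lambda^{2^{k-1}-2}\le\sqrt{t/n}$. Finally, $0\le\ell\le s(s-1)w_s$, the size $s$ is independent of $J_1$, and $\sum_{s\ge2}2^{1-s}s^2(s-1)^2=208$.

(b) For $1\le s\le k$, let

$$F_s=\mathbf E_t\big[r(\{A,J_1,\dots,J_{s-1}\})\,\mathbb 1[A,J_1,\dots,J_{s-1},i^*\text{ are distinct}]\big].$$

In a proper step with $J_1=i^*$, the mean of $s\mathbb 1[y=i^*]-1$ is the regret of the other $s-1$ arms, by Definition 2. Hence

$$g=\sum_{s=2}^k(s-1)q_sw_sF_{s-1}\ \ge\ \tfrac12F_1\ \ge\ \tfrac\Delta2{\Pr}_t(A\ne i^*).\tag{5.3}$$

A proper set of size $s$ either misses $i^*$ or contains it in one of at most $s$ positions. In the latter case, the remaining positions are distributed as $(A,J_1,\dots,J_{s-2})$. The singleton $\{A\}$ is played at most $1+\lambda$ times. Therefore

$$\bar r\le(1+\lambda)F_1+\sum_{s=2}^kq_s(F_s+sF_{s-1}).$$

The coefficient of $F_1$ is $2+\lambda\le6\lambda q_2w_2$. For $3\le s\le k$ we have $w_s=\lambda w_{s-1}^2$, so $q_{s-1}=2\lambda q_sw_s$. The coefficient of $F_{s-1}$ is thus

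$$q_{s-1}+sq_s\le(2+s)\lambda q_sw_s\le6\lambda(s-1)q_sw_s.$$

Comparing with (5.3) gives $\bar r\le6\lambda g+q_kF_k$. If $k=n$, then $F_k=0$, because there are no $n+1$ distinct arms. If $k<n$, then

$$q_kF_k\le kq_k\le\lambda^{2-2^{k-1}}=\lambda\sqrt{n/t}.$$

(c) Here $A=i^*$. A step with $J_1=i^*$ is not proper, so $g=0$. The singleton $\{A\}$ has no regret. Given a proper set $S$, the mean of $-D$ is $w_sr(S)\ge r(S)$, so $-d\ge\bar r$. Pairs alone contribute $\frac12\sum_{i\ne i^*}p_i\Delta_i$ to $\bar r$.

Since $D=0$ when $J_1=i^*$,

$$\mathbf E_t[D^2]\le(1-p_{i^*})\sum_{s\ge2}2^{1-s}(s-1)^2=6(1-p_{i^*}).$$

For the stated $z$ we have $zD\le1$. Using $e^x\le1+x+x^2$ for $x\le1$, we get

$$\mathbf E_t[e^{zD}]\le1+z(1-p_{i^*})(6z-\Delta/2)\le1.\qquad\square$$

Appendices B and C sum these estimates and show that the last unsettled step has expectation $O(n/\Delta^2)$.

## 6 Conclusion

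We have determined the worst-case regret of choice bandits up to a universal constant for $k\le0.9n$ and for $k=n$, and its exponents in $T$ and $\Delta$ for every $k$. A factor of at most $n/(n-k)$ remains open when $0.9n<k<n$ and $\Delta$ is doubly exponentially small in $k$. We have not optimized the constants or run experiments.

Our optimality statements concern the whole GCC class under Definition 2, and subclasses can be easier. Under MNL, for instance, $r(\{i,j\})\le\Delta_i+\Delta_j$, so the dueling algorithm of [4] achieves $O(\sum_{i\ne i^*}\log T/\Delta_i)$ with no further term.

# Supplementary Material

## A Proof of Lower Bound (Theorem 1)

In this appendix $t$ indexes trials and $S_t$ is the set played. Fix $n,k,T$ and an algorithm. Let $\mathcal R(\epsilon)$ be the supremum of its expected regret over independent-utility GCC models with $\Delta^{\rm GCC}_{\min}\ge\epsilon$.

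**Lemma 2** (Cost of confirming the GCW). *For $0<\epsilon\le1/4$, $\ \mathcal R(\epsilon)\ge\frac n{104\epsilon}\log(1+T\epsilon^2/n)$.*

**Lemma 3** (Cost of finding the GCW). *If $k<n$ and $\epsilon^\theta\le1/64$, then $\mathcal R(\epsilon)\gtrsim\min\{T\epsilon,(n-k)\epsilon^{-1-\theta}\}$.*

*Proof of Theorem 1.* For every $\epsilon\in[\Delta,1/4]$,

$$\mathcal R(\Delta)\ge\mathcal R(\epsilon)\gtrsim\kappa\min\{T\epsilon,\ n\epsilon^{-1-\theta}\}.\tag{A.1}$$

If $\epsilon^\theta\le1/64$, this follows from Lemma 3. Otherwise it follows from Lemma 2 and $\log(1+x)\ge\frac12\min\{x,1\}$.

Let $\epsilon_T=(n/T)^{1/(2+\theta)}\le1$. At $\epsilon_T$, both entries of the minimum in (A.1) equal the first entry of $\Psi$. If $\Delta<\epsilon_T$, apply (A.1) with $\epsilon=\min\{\epsilon_T,1/4\}\ge\epsilon_T/4$. If $\Delta\ge\epsilon_T$, then (A.1) with $\epsilon=\Delta$ gives the term $n\Delta^{-1-\theta}$, and Lemma 2 gives the logarithmic term. The larger of these is at least half their sum. $\square$

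### A.1 Proof of Lemma 2

This is a standard change of measure. Let $\omega=(1+\epsilon)/(1-\epsilon)$. In the MNL model $P^1$, arm 1 has weight $\omega$ and all other arms have weight 1. For $i\ge2$, obtain $P^i$ from $P^1$ by raising the weight of arm $i$ to $\omega^2$. All gaps in these models are at least $\epsilon$.

Let $N$ count the trials with $S_t\ne\{1\}$. Under $P^1$, each such trial has regret at least $\epsilon$. Under $P^i$, each of the other trials has regret $\epsilon$.

The models $P^1$ and $P^i$ agree on sets without $i$. For $i\in S$,

$$\begin{aligned}
\mathrm{KL}(P^1_{\cdot|S}\|P^i_{\cdot|S})&=\log\big(1+P^1_{i|S}(\omega^2-1)\big)-P^1_{i|S}\log\omega^2\\
&\le P^1_{i|S}\,(\omega^2-1)^2/2\ \le\ 26\epsilon^2P^1_{i|S}.
\end{aligned}$$

By the chain rule, the divergences between the laws of the full histories sum over $i\ge2$ to at most $26\epsilon^2\mathbf E^1[N]\le26\epsilon\mathcal R(\epsilon)$. So for some $i$ the divergence is at most $z:=52\epsilon\mathcal R(\epsilon)/n$.

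The Bretagnolle–Huber inequality [20, Theorem 14.2] states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$. Taking $E=\{N\ge T/2\}$ gives $2\mathcal R(\epsilon)\ge\frac{T\epsilon}4e^{-z}$. Hence $T\epsilon^2/n\le ze^z\le e^{2z}-1$, which rearranges to the claim. $\square$

### A.2 Proof of Lemma 3

**The models.** Put $x=\epsilon^\theta$ and $m=2^{k-1}$, so that $\epsilon=x^{m-1}$ and $\epsilon^{1+\theta}=x^m$. For $1\le j\le k$, define

$$c_j=24\cdot8^{-j}x^{m-2^{j-1}},\qquad\beta_j=8^{-j}c_j .$$

Then $c_1=3\epsilon$, $c_k\le3/8$, and $c_{j+1}\ge8c_j$ because $x\le1/64$. We obtain

$$\sum_{l\le j}c_l\le\tfrac87c_j<\tfrac12,\qquad\beta_j\ge\tfrac38\epsilon,\qquad c_{s-1}^2=1536\,x^m\beta_s\quad(2\le s\le k).\tag{A.2}$$

Let $\Lambda_j$ be the shifted Legendre polynomial of degree $j$ on $[0,1]$. We use the classical facts that $|\Lambda_j|\le1$ and that, for integers $s,j\ge1$,

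$$s\int_0^1u^{s-1}\Lambda_j(u)\,du=\prod_{l=1}^j\frac{s-l}{s+l}.$$

The product vanishes for $j\ge s$. In particular, $f=1+\sum_{j=1}^kc_j\Lambda_j$ is a probability density.

In model $P^0$, all utilities are independent and uniform on $[0,1]$. In model $P^i$, arm $i$ has utility density $f$ instead. Under $P^i$, the choice from a set without $i$ is uniform. In a set of size $s\ge2$ containing $i$, arm $i$ has probability $(1+\rho_s)/s$ and each other arm has probability $(1-\rho_s/(s-1))/s$, where

$$\rho_s=\sum_{j=1}^{\min\{k,s-1\}}c_j\prod_{l=1}^j\frac{s-l}{s+l}\ \in\ \Big[3\epsilon\,\frac{s-1}{s+1},\ \frac12\Big].$$

So $i$ is the GCW. Its gap in such a set is

$$\frac{s\rho_s}{2(s-1)+(s-2)\rho_s}\ge\frac{3s\epsilon}{2(s+1)+3\epsilon(s-2)}\ge\epsilon .$$

**Cost and information.** Let $|S|=s\le k$. If $i\notin S$, the regret of $S$ under $P^i$ is

$$\rho_{s+1}\ge c_s\Big/\binom{2s+1}s\ge4^{-s}c_s\ge(s+1)\beta_s.\tag{A.3}$$

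If $i\in S$ and $s\ge2$, every choice probability under $P^i$ is at least $1/(2s)$. Bounding KL by $\chi^2$ gives $\mathrm{KL}(P^0_{\cdot|S}\|P^i_{\cdot|S})\le2\rho_s^2/(s-1)$. In all other cases this divergence is zero. Since $\rho_s\le\frac87c_{s-1}$, (A.2) yields

$$\sum_{i=1}^n\mathrm{KL}(P^0_{\cdot|S}\|P^i_{\cdot|S})\le10^4x^m\beta_s.\tag{A.4}$$

**Change of measure.** We bound the regret averaged over $P^1,\dots,P^n$. By conditioning on its random seed, we may take the algorithm to be deterministic. Let

$$H=\frac{n-k}{24\cdot10^4\,x^m},$$

and let $\tau$ be the largest $t\in\{0,\dots,T\}$ with $\sum_{u\le t}\beta_{|S_u|}\le H$. This is a stopping time, because the first $t$ observations determine $S_{t+1}$.

Let $Z_{i,t}$ be the likelihood ratio of $P^i$ to $P^0$ after $t$ trials. It is a $P^0$-martingale with mean 1. Call arm $i$ *discredited* if $Z_{i,t}\le1/2$ for some $t\le\tau$.

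The function $\varphi(z)=z-1-\log z$ is convex and nonnegative, and it exceeds $1/6$ on $(0,1/2]$. Doob's maximal inequality gives

$$P^0(i\text{ is discredited})\le6\,\mathbf E^0[\varphi(Z_{i,\tau})]=6\,\mathbf E^0\sum_{t\le\tau}\mathrm{KL}(P^0_{\cdot|S_t}\|P^i_{\cdot|S_t}).$$

By (A.4), the expected number of discredited arms is at most $(n-k)/4$. So the event $\mathcal E$ that at most $(n-k)/2$ arms are discredited has $P^0(\mathcal E)\ge1/2$. By (A.3),

$$\frac1n\sum_{i=1}^n\mathbf E^i[R(T)]\ge\mathbf E^0\sum_{t=1}^T\frac{(|S_t|+1)\beta_{|S_t|}}n\sum_{i\notin S_t}Z_{i,t-1}.$$

Suppose $\mathcal E$ holds and $t\le\min\{\tau+1,T\}$, and write $s=|S_t|$. At least $(n-s)/2$ arms outside $S_t$ have $Z_{i,t-1}>1/2$. Also $(s+1)(n-s)\ge n$, since $s\le n-1$. The $t$-th summand is therefore at least $\beta_s/4$.

The sum of $\beta_{|S_t|}$ over these trials exceeds $H$ if $\tau<T$, and is at least $3T\epsilon/8$ if $\tau=T$. Hence the average regret is at least $\frac18\min\{H,3T\epsilon/8\}$. $\square$

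## B A Regret Inequality for the Challenger

From here on $t$ indexes steps. Let $U\in[2n,\infty]$ be the supremum of the unsettled steps. For an integer $M\ge1$, define

$$U_M=\min\{U,M\},\qquad\mu_M=\mathbf E[U_M]=\sum_{t=1}^M\Pr(U\ge t).$$

Let $Q_t=\sum_{i\ne i^*}\sqrt{p_{t,i}}\le\sqrt n$. The following lemma adapts the analysis of Tsallis-INF [12] to restarts and to weighted losses with bounded second moment.

**Lemma 4.** *Let $\mathcal T$ be either the set of settled steps up to $M$ or the set of unsettled steps up to $M$. Then*

$$\mathbf E\sum_{t\in\mathcal T}\sqrt t\,(g_t-d_t)\le8\sqrt n\,\mu_M+626\,\mathbf E\sum_{t\in\mathcal T}Q_t .$$

*Proof.* **One phase.** Consider a phase whose steps up to $M$ are $b+1,\dots,\tau$, and call $b$ its *start*. Let $L_t$ be the vector $L$ after step $t$, with $L_b=0$. Put $z_t=L_t-L_{t-1}$ and

$$\Phi_t(L)=\min_p\{\langle p,L\rangle-t\psi(p)\},\qquad V_t=\langle p_t,z_t\rangle+\Phi_t(L_{t-1})-\Phi_t(L_t).$$

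Evaluating at $p_t$ shows that

$$\Phi_{t-1}(L_{t-1})\le\Phi_t(L_{t-1})+\psi(p_t)\le\Phi_t(L_{t-1})+2Q_t.$$

Also $\Phi_b(0)\ge-2b\sqrt n$ and $\Phi_\tau(L_\tau)\le L_{\tau,i^*}$. Telescoping gives, on every sample path,

$$\sum_{t=b+1}^\tau\big(\langle p_t,z_t\rangle-z_{t,i^*}\big)\le2b\sqrt n+\sum_{t=b+1}^\tau(V_t+2Q_t).\tag{B.1}$$

**Bounding $V_t$.** Write $p=p_t$, $j=J_1$ and $\zeta=\sqrt t\,\ell_t/p_j\ge0$. By optimality of $p$, the quantity $L_{t-1,i}-t/\sqrt{p_i}$ does not depend on $i$. It follows that

$$V_t=\max_{p'}\{\zeta\delta-tB\},\qquad\text{where }\ \delta=p_j-p'_j,\quad B=\sum_i\frac{(\sqrt{p'_i}-\sqrt{p_i})^2}{\sqrt{p_i}}.$$

Only $p'$ with $\delta\ge0$ matter. If $\delta^2\le4\nu B$ for all such $p'$, maximizing over $\delta$ gives $V_t\le\nu\zeta^2/t=\nu\ell_t^2/p_j^2$.

We may always take $\nu=p_j^{3/2}$, because $\delta\le2\sqrt{p_j}\big(\sqrt{p_j}-\sqrt{p'_j}\big)$. When $j=i^*$ we may also take $\nu=Q_t$, because Cauchy–Schwarz gives

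$$\delta=\sum_{i\ne i^*}(p'_i-p_i)\le2\sum_{i\ne i^*}\Big|\sqrt{p'_i}-\sqrt{p_i}\Big|\le2\sqrt{Q_tB}.$$

Averaging over $j\sim p$ and using Lemma 1(a),

$$\mathbf E_t[V_t]\le208\Big(Q_t+\min\{\sqrt{p_{i^*}},\ Q_t/p_{i^*}\}\Big)\le624\,Q_t .$$

The last inequality is immediate if $p_{i^*}\ge1/2$. Otherwise it follows from $Q_t\ge1-p_{i^*}>1/2$.

**Summing over phases.** The size $s$ is independent of $J_1$, so

$$\mathbf E_t\big[\langle p_t,z_t\rangle-z_{t,i^*}\big]=\sqrt t\,\big(\mathbf E_t[\ell_t]-\mathbf E_t[\ell_t\mid J_1=i^*]\big)=\sqrt t\,(g_t-d_t).$$

Search steps are unsettled, so every start $b<M$ is at most $U_M$. The starts of successive searches at least double, as do the starts of successive audits. Hence the starts below $M$ sum to at most $4U_M$.

Now sum (B.1) over the phases that make up $\mathcal T$ and take expectations. Whether $t\in\mathcal T$ is known before step $t$, so each term may be replaced by its $\mathbf E_t$-expectation. $\square$

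## C Proof of Regret Bound for SA (Theorem 2)

Set $h_t=-d_t$ in settled steps and $h_t=0$ in unsettled steps. For $t\le n$, set $g_t=h_t=0$. By Lemma 1, $g_t$ and $h_t$ are nonnegative. The theorem rests on two further lemmas.

**Lemma 5** (Cumulative gains). *For every $M\ge1$ and $\vartheta\in[0,1]$,*

$$\sum_{t=1}^M(t/n)^{\vartheta/2}\Big(\mathbf E[g_t]+\sqrt{n/t}\,\Pr(U\ge t)\Big)\lesssim n\,(\mu_M/n)^{(1+\vartheta)/2},\tag{C.1}$$

$$\sum_{t=1}^M\mathbf E[h_t]\le16\sqrt{n\mu_M}+626\,\mathbf E\sum_{t\le M,\ t\text{ settled}}\frac{Q_t}{\sqrt t}.\tag{C.2}$$

**Lemma 6** (Time to settle). *For every $M\ge1$, $\ \mu_M\lesssim n/\Delta^2$.*

*Proof of Theorem 2.* Let $H_M=\sum_{t\le M}\mathbf E[h_t]$. An unsettled step $t$ has $U\ge t$. By Lemma 1(b), Lemma 1(c) and (C.1) with $\vartheta=\theta$, the expected regret of all steps up to $M$ is at most a universal constant times

$$n\,(\mu_M/n)^{(1+\theta)/2}+H_M.\tag{C.3}$$

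Regret is nonnegative, so this bounds $\mathbf E[R(T)]$ whenever those steps contain at least $T$ trials.

*Proof of (5.1).* Take $M=n+T$. By Lemma 6, the first term of (C.3) is $O(n\Delta^{-1-\theta})$, and $\sqrt{n\mu_M}\lesssim n/\Delta$.

Let $t_0=\lceil n/\Delta^2\rceil$. The steps $t\le t_0$ contribute $O(\sqrt{nt_0})=O(n/\Delta)$ to the last sum in (C.2). For a settled step $t>t_0$, the AM–GM inequality and Lemma 1(c) give

$$\frac{626\,Q_t}{\sqrt t}\le\sum_{i\ne i^*}\Big(\frac{p_{t,i}\Delta_i}4+\frac{626^2}{t\Delta_i}\Big)\le\frac{h_t}2+\frac{626^2}t\sum_{i\ne i^*}\frac1{\Delta_i}.$$

Moreover $\sum_{t_0<t\le M}1/t\le\log(1+T\Delta^2/n)$. Substituting into (C.2) and moving $H_M/2$ to the left gives

$$H_M\lesssim\frac n\Delta+\sum_{i\ne i^*}\frac{\log(1+T\Delta^2/n)}{\Delta_i}.$$

Since $\Delta\le1$, this proves (5.1).

*Proof of (5.2).* Let $m=\lceil n(T/n)^{2/(2+\theta)}\rceil\ge n$ and take $M=2m$. Step $t$ contains at least $\lambda_t$ trials, so steps $m+1,\dots,2m$ contain at least $m(m/n)^{\theta/2}\ge T$ trials. Since $\mu_M\le M$ and $Q_t\le\sqrt n$, (C.2) gives $H_M\lesssim\sqrt{nM}$. So (C.3) is at most a universal constant times

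$$n(M/n)^{(1+\theta)/2}\lesssim n(T/n)^{\frac{1+\theta}{2+\theta}}.\qquad\square$$

### C.1 Proof of Lemma 5

At every step $t$ of an audit, the dismissal rule and Lemma 1(a) imply

$$G_t\le(t-1)\sqrt n+\sqrt t\,(t/n)^{1/4}\le2t\sqrt n.$$

For each audit that starts before $M$ with an anchor other than $i^*$, consider its last step up to $M$. Each such step is at most $U_M$. These steps at least double from one audit to the next, except possibly for one audit cut off at $M$. They therefore sum to at most $3U_M$.

Since $d_t=0$ in searches and $d_t=\mathbf E_t[D_t]$ in audits, it follows that

$$\mathbf E\sum_{t\le M,\ t\text{ unsettled}}\sqrt t\,d_t\le6\sqrt n\,\mu_M .$$

There are at most $U_M$ unsettled steps up to $M$, and $g_t=0$ in settled steps. Lemma 4 thus gives, for every $M$,

$$\sum_{t=1}^M\sqrt t\,\mathbf E[g_t]\le640\sqrt n\sum_{t=1}^M\Pr(U\ge t),\tag{C.4}$$

$$\sum_{t=1}^M\sqrt t\,\mathbf E[h_t]\le\sum_{t=1}^M\Big(8\sqrt n\Pr(U\ge t)+626\,\mathbf E\big[Q_t\mathbb 1[t\text{ settled}]\big]\Big).\tag{C.5}$$

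By summation by parts, an inequality that holds between all partial sums is preserved when the $t$-th terms are multiplied by a nonnegative, nonincreasing weight. Use the weight $(t/n)^{\vartheta/2}/\sqrt t$ in (C.4) and the weight $1/\sqrt t$ in (C.5). Both claims then follow from

$$\sum_{t=1}^M(t/n)^{(\vartheta-1)/2}\Pr(U\ge t)=\mathbf E\sum_{t=1}^{U_M}(t/n)^{(\vartheta-1)/2}\le2n\,(\mu_M/n)^{(1+\vartheta)/2},$$

with $\vartheta=0$ in the case of (C.2). The last inequality compares the sum with an integral and applies Jensen's inequality. $\square$

### C.2 Proof of Lemma 6

**Dismissals of the GCW.** Let $\sigma$ be the supremum of the steps at which $i^*$ is dismissed, with $\sigma=n$ if there are none. Fix $m=2^jn$ with $j\ge0$, and put

$$z=\min\Big\{\frac\Delta{12},\Big(\frac n{4m}\Big)^{1/4}\Big\},\qquad\Gamma_t=\sum_{u\le t,\ u\text{ settled}}\sqrt u\,D_u .$$

By Lemma 1(c), $\exp(z\Gamma_t/\sqrt{4m})$ is a positive supermartingale for $t\le4m$.

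Suppose $i^*$ is dismissed at some $t\in(2m,4m]$, in an audit with start $b$. Let $b'=\max\{b,m\}$. The statistic of this audit is at most $m\sqrt n$ at step $b'$: it is zero if $b'=b$, and otherwise the audit survived step $m$. At step $t$ it exceeds $2m\sqrt n$. Hence $\Gamma_t-\Gamma_{b'}\ge m\sqrt n$.

Audit starts at least double, so $b'$ is one of three stopping times: $m$, the first audit start in $(m,4m)$, or the second. Applying the maximal inequality for positive supermartingales from each of them gives

$$\Pr\big(i^*\text{ is dismissed in }(2m,4m]\big)\le3e^{-z\sqrt{nm}/2}\le3\phi(m),$$

where $\phi(x)=e^{-\Delta\sqrt x/24}+e^{-x^{1/4}/3}$. Every dismissal occurs after step $2n$, and $\phi$ is decreasing. Therefore

$$\mathbf E[\sigma]\le n+12\sum_{j\ge0}2^jn\,\phi(2^jn)\le n+24\int_0^\infty\phi(x)\,dx\lesssim n+\Delta^{-2}.\tag{C.6}$$

**Rounds with a wrong anchor.** Consider the rounds whose search starts before $M$ and whose anchor is not $i^*$. Let $K$ count all their search steps, together with their audit steps up to $M$.

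Condition on a completed search of length $N$. Then $N$ times the probability of selecting a wrong anchor equals the number of steps of that search with $A_t\ne i^*$. A search that starts before $M$ ends before $2M$. Using Lemma 1(b), then (C.1) with $\vartheta=0$, and then $\mu_{2M}\le2\mu_M$, we obtain

$$\mathbf E[K]\le\sum_{t=n+1}^{2M}\Pr(A_t\ne i^*)\le\frac2\Delta\sum_{t=1}^{2M}\mathbf E[g_t]\lesssim\frac{\sqrt{n\mu_M}}\Delta .\tag{C.7}$$

**Combining the two.** If some round has anchor $i^*$ and never ends, let $N^*$ be the start of its search. Otherwise let $N^*=\infty$. In both cases $U_M\le2\min\{N^*,M\}$.

Every other round with anchor $i^*$ ends by step $\sigma$. So each step $t$ with $\sigma<t\le\min\{N^*,M\}$ is counted by $K$, and hence $U_M\le2(\sigma+K)$. By (C.6) and (C.7),

$$\mu_M\lesssim n+\Delta^{-2}+\frac{\sqrt{n\mu_M}}\Delta .$$

Since $\mu_M\le M$ is finite, solving this quadratic inequality gives $\mu_M\lesssim n/\Delta^2$. $\square$
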